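\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry,natbib}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1:} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newenvironment{example}[1][Example]{\par\medskip\noindent\textbf{#1:} }{\ \rule{0.5em}{0.5em}\par\medskip}

\begin{document}

\title{\Large Limiting behavioural equilibria in network coordination games:\\ a simpler proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a simpler proof of the main theorem of \citet{guo} on experience-weighted attraction (EWA) learning in network coordination games. The theorem compares the pure profiles sustained by very accurate or very retentive agents with Nash equilibria, and states that their number is monotonic in the weight on forgone payoffs. I replace the original argument by a change of scale, which gives existence and stability together, and a linear identity between payoffs, which gives all the comparisons. I also treat profiles in which some agent is exactly at her threshold. A step of the original proof fails at such profiles, but the theorem remains true, with no genericity assumption.
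\end{abstract}

\section{Introduction}
\label{sec:intro}

Agents who give little weight to payoffs they did not receive need not settle on a Nash equilibrium. \citet{guo} studies what they settle on when they play a coordination game on a network. The main theorem of that paper (its Proposition 3) concerns the limit of long memory or high accuracy. If the determinant of the payoff matrix is positive, every strict Nash equilibrium can be sustained, and more attention to forgone payoffs leaves fewer sustainable profiles. If it is negative, only Nash equilibria can be sustained, and more attention leaves more of them.

The proof given here rests on two observations. The first is that, once each attraction is multiplied by its depreciation rate, the steady states are the fixed points of a map that is almost constant on a fixed cube. Such a map is a contraction, and the same bound on its derivative shows that the fixed point is stable. The second is that a fixed positive combination of an agent's payoffs from the two actions equals the determinant times her degree, whatever her neighbours do. This determines the direction in which attention acts. Nash equilibrium corresponds to full attention, so it needs no separate calculation.

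I first use these observations to prove both statements about Nash equilibria in full, and monotonicity whenever no agent is exactly at her threshold. This replaces the whole of the original argument. I then deal with ties, which the original argument rules out by an assertion that is false in general. They require one further claim, proved in the Appendix.

\section{Literature Review}
\label{sec:liter}

The learning rule comes from \citet{camerer}; see \citet{pangallo} for its behaviour in $2\times2$ games. The network model and the theorem are due to \citet{guo}, whose proof is the only earlier one I know. That proof expands payoffs around a Nash equilibrium using the cohesiveness thresholds of \citet{morris}, selects a root of a transcendental equation for each agent, and applies Brouwer's theorem to the selection. It then differentiates two families of thresholds. Continuity of the selection and stability of the fixed point are asserted without details. Below, an explicit contraction takes the place of the selection and of Brouwer's theorem. Claim \ref{cl:sign} is a derivative-free form of Guo's observation that the thresholds are monotonic, extended to mixed profiles.

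The techniques have precedents. \citet{cominetti} use a maximum-norm contraction in payoff variables for logit learning with large noise. Stable states near strict equilibria under small noise appear, for other dynamics, in \citet{coucheney} and \citet{vojnovic}. The Lyapunov function in the Appendix is of the type introduced for neural networks by \citet{cohen} and \citet{hopfield}. The idea of using analyticity to exclude arcs of steady states comes from the theory of monotone systems (\citealp{jiang}; \citealp{hirsch}). No result of these papers is assumed. The proofs use only the contraction principle, Gershgorin's theorem, the two standard stability theorems of Lyapunov and, for ties, the analytic implicit function theorem.

Section \ref{sec:model} recalls the model, Section \ref{sec:be} states and proves the theorem, and Section \ref{sec:con} comments on the proof.

\section{The Model}
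\label{sec:model}

The setting and the assumptions are those of \citet{guo}.

\subsection{Stage Game}
There are two actions, $C$ (coded $0$) and $D$ (coded $1$). Action $C$ earns $z$ against $C$ and $y$ against $D$. Action $D$ earns $x$ against $C$ and $w$ against $D$.

\begin{assumption}\label{ass:payoff}
(payoffs): $\min\{w,z\}>\max\{x,y,0\}$.
\end{assumption}

\subsection{Networks}
The agents $N=\{1,\dots,n\}$ are the nodes of a simple undirected graph with adjacency matrix $G$. Agent $i$ has neighbours $N_i$ and degree $d_i$.

\begin{assumption}\label{ass:net}
(network): The graph is connected and $n\ge2$.\footnote{A lone agent has no strict Nash equilibrium and her only steady state is $p_1=1/2$, so the theorem is vacuous for $n=1$.}
\end{assumption}

If each $j$ plays $D$ with frequency $p_j$, then $i$'s payoffs from $D$ and from $C$ are
\[
U_i=\sum_{j\in N_i}\bigl(p_jw+(1-p_j)x\bigr),\qquad
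V_i=\sum_{j\in N_i}\bigl(p_jy+(1-p_j)z\bigr).
\]

\subsection{Behavioural Rules}
Agent $i$ has depreciation rate $\psi_i$, accuracy $\lambda_i$ and weight $\eta_i$ on forgone payoffs. The difference $q_i$ between her attractions to $D$ and to $C$ follows
\begin{equation}\label{eq:dyn}
\dot q_i=-\psi_iq_i+g_i(\mathbf p),\qquad p_i=\frac1{1+e^{-\lambda_iq_i}},
\end{equation}
where
\begin{equation}\label{eq:g}
g_i(\mathbf p)=\bigl(p_i+\eta_i(1-p_i)\bigr)U_i-\bigl(1-p_i+\eta_ip_i\bigr)V_i .
\end{equation}

\begin{assumption}\label{ass:beh}
(behaviour): Every agent has $\psi_i,\lambda_i>0$ and $0\le\eta_i\le1$.
\end{assumption}

\subsection{Parameter Space and Notations}
Put $\Delta=wz-xy$ and $\varepsilon_i=\psi_i/\lambda_i$. Vectors are compared coordinatewise. The symbol $\|\cdot\|$ denotes the maximum norm of a vector and the largest absolute row sum of a matrix. For a pure profile $\mathbf s\in\{0,1\}^n$, let $N_C$ and $N_D$ be the sets of agents playing $C$ and $D$, and let $\sigma_i=2s_i-1$.

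\emph{The limit} means any one of the following: $\pmb\psi\to\mathbf 0$ with $\pmb\lambda$ fixed, $\pmb\lambda\to\pmb\infty$ with $\pmb\psi$ fixed, or both together. These are ordinary limits of vectors, so different agents may approach them at unrelated rates. In each case every $\varepsilon_i$ tends to $0$.

\section{Behavioural Equilibrium}
\label{sec:be}

\begin{definition}
A behavioural equilibrium (BE) is the profile $\mathbf p$ at an asymptotically stable fixed point of (\ref{eq:dyn}). A pure profile is a limiting BE if its distance from the set of BE tends to $0$ in the limit. The set of limiting BE is denoted by $\mathcal L(\pmb\eta)$.
\end{definition}

\begin{proposition}[\citealp{guo}, Proposition 3]\label{main}
Under Assumptions \ref{ass:payoff}--\ref{ass:beh}:\\
(1) If $wz>xy$, then $\mathcal L(\pmb\eta)$ contains every strict pure Nash equilibrium, and $\mathcal L(\pmb\eta)\subseteq\mathcal L(\pmb\eta')$ whenever $\pmb\eta'\le\pmb\eta$.\\
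(2) If $wz<xy$, then $\mathcal L(\pmb\eta)$ contains only Nash equilibria, and $\mathcal L(\pmb\eta)\subseteq\mathcal L(\pmb\eta')$ whenever $\pmb\eta'\ge\pmb\eta$.\\
In particular, the number of limiting BE weakly decreases with $\pmb\eta$ in case (1) and weakly increases in case (2).
\end{proposition}

Fix a pure profile $\mathbf s$, and call $M_i=\sigma_ig_i(\mathbf s)$ the \emph{margin} of agent $i$. By (\ref{eq:g}), it is her realised payoff minus $\eta_i$ times her forgone payoff. Thus $\mathbf s$ is a Nash equilibrium exactly when all margins at $\pmb\eta=\mathbf 1$ are nonnegative, and a strict one exactly when they are positive.

\begin{claim}\label{cl:contr}
If all margins are positive, then $\mathbf s$ is a limiting BE. If $\mathbf s$ is a limiting BE, then all margins are nonnegative.
\end{claim}

\begin{proof}
In the variables $v_i=\psi_iq_i$ we have $p_i=1/(1+e^{-v_i/\varepsilon_i})$ and
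\[
\dot v_i=\psi_i\bigl(T_i(\mathbf v)-v_i\bigr),\qquad T(\mathbf v):=\mathbf g(\mathbf p(\mathbf v)).
\]
At a fixed point with $\mathbf p$ near $\mathbf s$, the number $g_i(\mathbf p)=v_i$ has sign $\sigma_i$. Letting $\mathbf p\to\mathbf s$ proves the second statement.

For the first, let $\mu=\frac12\min_iM_i>0$. On the cube $Q=\{\mathbf v:\|\mathbf v-\mathbf g(\mathbf s)\|\le\mu\}$ we have $\sigma_iv_i\ge\mu$, so
\[
|p_i-s_i|\le e^{-\mu/\varepsilon_i}\to0,\qquad
0<\frac{dp_i}{dv_i}=\frac{p_i(1-p_i)}{\varepsilon_i}\le\frac{e^{-\mu/\varepsilon_i}}{\varepsilon_i}\to0 .
\]
As $\mathbf g$ is a fixed polynomial map, $T\to\mathbf g(\mathbf s)$ and $DT\to0$ uniformly on $Q$. Near the limit, therefore, $T(Q)\subseteq Q$ and $\|DT\|\le\frac12$ on $Q$, and the contraction $T$ has a fixed point in $Q$. The Jacobian of the dynamics there is $\operatorname{diag}(\pmb\psi)(DT-I)$, whose Gershgorin discs lie in the open left half-plane. The fixed point is thus a BE, and its profile tends to $\mathbf s$.
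\end{proof}

Call a change from $\eta_i$ to $\eta_i'$ \emph{favourable} if $\Delta\,(\eta_i-\eta_i')>0$. It is a decrease in case (1) and an increase in case (2).

\begin{claim}\label{cl:sign}
Let $\mathbf p$ be a profile with $|p_i-s_i|<\frac12$. If $\sigma_ig_i(\mathbf p)\ge0$, then $\sigma_ig_i(\mathbf p)>0$ after any favourable change of $\eta_i$.
\end{claim}

\begin{proof}
Each neighbour contributes $\Delta$ to $(z-y)U_i+(w-x)V_i$. Hence $i$'s payoffs $A$ from action $s_i$ and $B$ from the other action satisfy
\begin{equation}\label{eq:id}
\alpha A+\beta B=\Delta d_i ,
\end{equation}
where $\alpha,\beta>0$ are $z-y$ and $w-x$ in some order. With $\delta=|p_i-s_i|$, equation (\ref{eq:g}) reads
\[
\sigma_ig_i(\mathbf p)=(1-\delta+\eta_i\delta)(A-\kappa B),\qquad
\kappa=1-\frac{(1-2\delta)(1-\eta_i)}{1-\delta+\eta_i\delta}\in[0,1],
\]
and $\kappa$ strictly increases with $\eta_i$. Eliminating $A$ by (\ref{eq:id}) shows that $\sigma_ig_i(\mathbf p)$ has the sign of
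\[
\frac{\Delta d_i}{\beta+\alpha\kappa}-B .
\]
A favourable change strictly increases this quantity.
\end{proof}

Claim \ref{cl:contr} leaves open only profiles with a \emph{tie}, meaning a zero margin. The next claim, proved in the Appendix, is needed only for these. It tests each of the two groups after a small tremble by its own members.

\begin{claim}\label{cl:tie}
The profile $\mathbf s$ is a limiting BE if and only if there are profiles $\mathbf a\le\mathbf s\le\mathbf c$, arbitrarily close to $\mathbf s$, such that
\begin{equation}\label{eq:box}
a_i<1,\ \ g_i(\mathbf a)>0\quad(i\in N_D),\qquad\quad c_i>0,\ \ g_i(\mathbf c)<0\quad(i\in N_C).
\end{equation}
\end{claim}

\begin{proof}[Proof of Proposition \ref{main}]
Let $\Delta>0$. A strict Nash equilibrium has positive margins at $\mathbf 1$, hence at $\pmb\eta$ by Claim \ref{cl:sign}. It is a limiting BE by Claim \ref{cl:contr}.

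Let $\Delta<0$. A limiting BE has nonnegative margins at $\pmb\eta$ by Claim \ref{cl:contr}, hence at $\mathbf 1$ by Claim \ref{cl:sign}. It is therefore a Nash equilibrium.

For the inclusions, let $\mathbf s\in\mathcal L(\pmb\eta)$. In both cases each $\eta_i$ is unchanged or changed favourably. If there is no tie, the margins are positive and remain so, and $\mathbf s\in\mathcal L(\pmb\eta')$ by Claim \ref{cl:contr}. If there is a tie, use Claim \ref{cl:tie} instead: the inequalities (\ref{eq:box}) hold at $\pmb\eta$, and Claim \ref{cl:sign} carries them to $\pmb\eta'$.
\end{proof}

The intuition is contained in (\ref{eq:id}). An agent with zero margin has $A=\eta_iB$, so her forgone payoff $B$ has the sign of $\Delta$. When $\Delta>0$, more attention shows her a gain she missed and draws her away from her action. When $\Delta<0$, it shows her a loss she avoided and keeps her in place.

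The original proof of monotonicity asserts that every limiting BE has strictly positive margins. The following example shows that ties cannot be dismissed in this way.

\begin{example}
Let $w=z=1$, $x=y=-2$ and $\pmb\eta=\mathbf 0$, so that $g_i(\mathbf p)=3\sum_{j\in N_i}p_j-d_i(1+p_i)$. Join two triangles by one edge, and let one triangle play $D$ and the other $C$. Both ends of the joining edge have margin $0$. On the $D$ triangle, set $a_i=1-3r$ at the end of the joining edge and $a_i=1-r$ at the other two nodes. Set $a_i=0$ on the $C$ triangle. On the $D$ triangle, $g_i(\mathbf a)$ then equals $3r$ and $2-10r$ respectively, and both are positive for small $r>0$. The profile $\mathbf c$ is obtained by symmetry. By Claim \ref{cl:tie}, this tied profile is a limiting BE.\footnote{Each triangle is exactly $\frac23$-cohesive, so the example also shows that the strict cohesiveness in Corollary 1(1) of \citet{guo} is not necessary.}
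\end{example}

\section{Concluding Remarks}
\label{sec:con}

The proof separates the roles of the learning rule and of the game. Claim \ref{cl:contr} uses only the logit response and the smoothness of $\mathbf g$, so it applies to any game with two actions per agent. The determinant enters through the identity (\ref{eq:id}). That the network is undirected and connected matters only in the treatment of ties. It would be interesting to know whether Claim \ref{cl:tie} extends to directed networks.

\section{Appendix}

\noindent\textbf{Proof of Claim \ref{cl:tie}:}

Collecting terms in (\ref{eq:g}) gives $g_i(\mathbf p)=b_i(p_i)f_i(\mathbf p)$, where
\begin{align*}
f_i(\mathbf p)&=\textstyle\sum_{j\in N_i}p_j-h_i(p_i),\\
b_i(t)&=(w-x)\bigl(t+\eta_i(1-t)\bigr)+(z-y)(1-t+\eta_it)>0,\\
h_i(t)&=d_i\bigl[z(1-t+\eta_it)-x\bigl(t+\eta_i(1-t)\bigr)\bigr]/b_i(t).
\end{align*}
Here $h_i'=-\Delta d_i(1-\eta_i^2)/b_i^2$ and $b_i'=(1-\eta_i)(w-x-z+y)$. So on $[0,1]$ the functions $h_i'$ are either all nondecreasing or all nonincreasing. Define
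\[
\Phi(\mathbf p)=\frac12\mathbf p^TG\mathbf p-\sum_i\int_{1/2}^{p_i}\Bigl(h_i(t)+\frac{\varepsilon_i}{b_i(t)}\ln\frac t{1-t}\Bigr)dt .
\]
This function is continuous on $[0,1]^n$ and analytic in the interior, and (\ref{eq:dyn}) becomes
\[
\dot p_i=\lambda_ip_i(1-p_i)\,b_i(p_i)\,\partial_i\Phi .
\]
Thus $\Phi$ strictly increases along trajectories, except at its critical points. It follows that every BE is a local maximum of $\Phi$. Conversely, a local maximum that is an isolated critical point is a strict maximum, and is a BE by Lyapunov's theorem.

\medskip
\noindent\textit{Sufficiency.} Take $\mathbf a,\mathbf c$ satisfying (\ref{eq:box}) within distance $\frac12$ of $\mathbf s$. It suffices to find a BE in the box $\{\mathbf a\le\mathbf p\le\mathbf c\}$ whenever all $\varepsilon_i$ are small. Let $i\in N_D$. On the face $p_i=a_i$ we have $f_i(\mathbf p)\ge f_i(\mathbf a)>0$, so $\partial_i\Phi>0$ there for small $\varepsilon_i$. Towards the opposite face $p_i=1$ we have $\partial_i\Phi\to-\infty$. The case $i\in N_C$ is symmetric. Hence all maximisers of $\Phi$ on the box are interior. Let $\mathbf p^*$ be one with the largest first coordinate. I show that it is an isolated critical point, and so a BE.

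The matrix $K=-D^2\Phi(\mathbf p^*)$ is positive semidefinite, with off-diagonal entries $-G_{ij}$. Suppose $u_1=0$ and $\mathbf u^TK\mathbf u=0$. The vector $|\mathbf u|$ of absolute values then has $|\mathbf u|^TK|\mathbf u|\le0$, so $K|\mathbf u|=\mathbf 0$. By row $i$ of this equation, $u_i=0$ forces $u_j=0$ for all $j\in N_i$, and connectedness gives $\mathbf u=\mathbf 0$. So $K$ without its first row and column is invertible. By the analytic implicit function theorem, the solutions of $\partial_2\Phi=\dots=\partial_n\Phi=0$ near $\mathbf p^*$ form an analytic arc parametrised by $p_1$. If critical points accumulated at $\mathbf p^*$, then $\partial_1\Phi$ would vanish identically on this arc. Then $\Phi$ would be constant on it, contrary to the choice of $\mathbf p^*$.

\medskip
\noindent\textit{Necessity.} Let $\mathbf s$ be a limiting BE. By symmetry between the actions, it suffices to construct $\mathbf a$. For $S\subseteq N$, let $H_S(\mathbf p)$ be the principal submatrix on $S$ of $G-\operatorname{diag}(h_i'(p_i))$, the Jacobian of $\mathbf f$. Write $\preceq0$ for negative semidefiniteness. This is a closed condition and there are finitely many $S$, so every small enough $\rho\in(0,\frac12)$ has the property
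\begin{equation}\label{eq:rho}
\|\mathbf p-\mathbf s\|\le\rho\ \text{ and }\ H_S(\mathbf p)\preceq0\quad\Longrightarrow\quad H_S(\mathbf s)\preceq0 .
\end{equation}

For all parameters near enough to the limit, there is a BE within $\rho$ of $\mathbf s$. Freeze the parameters of $N_D$ at such values, send those of $N_C$ to the limit, and let $\mathbf p$ be a subsequential limit of these BE. For $i\in N_D$, the steady-state equation $g_i=\varepsilon_i\ln\frac{p_i}{1-p_i}$ has a fixed $\varepsilon_i$ and a bounded left side. Since $p_i>\frac12$, it gives $p_i<1$ and $g_i(\mathbf p)>0$. So $\mathbf a=\mathbf p$ will do, provided that $S=\{i\in N_C:p_i>0\}$ is empty.

Suppose it is not. Each BE is a local maximum of $\Phi$. In its first- and second-order conditions on the coordinates in $S$, the terms containing $\varepsilon_i$ vanish in the limit, because $0<p_i<\frac12$. Hence $f_i(\mathbf p)=0$ for $i\in S$ and $H_S(\mathbf p)\preceq0$. By (\ref{eq:rho}), also $H_S(\mathbf s)\preceq0$. For $t\in[0,1]$, let $\mathbf p^t$ be $\mathbf p$ with its coordinates in $S$ multiplied by $t$, and put
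\[
\varphi(t)=\sum_{i\in S}p_if_i(\mathbf p^t),\qquad\text{so that}\qquad
\varphi'(t)=\mathbf p_S^TH_S(\mathbf p^t)\,\mathbf p_S .
\]
The function $\varphi'$ is monotone, because the $h_i'$ are monotone in a common direction. It is nonpositive at $t=1$, and also at $t=0$ because $H_S(\mathbf p^0)=H_S(\mathbf s)$. Therefore $\varphi(0)\ge\varphi(1)=0$.

On the other hand, $f_i(\mathbf p^0)\le f_i(\mathbf s)\le0$ for each $i\in S$, the second inequality by Claim \ref{cl:contr}. If $i$ has a neighbour $j\in N_D$, the first inequality is strict, since $p_j<1$. If she has none, the second is strict, since $M_i=d_i(z-\eta_ix)>0$. So $\varphi(0)<0$, a contradiction.\ \rule{0.5em}{0.5em}

\end{document}
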